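\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE \bf Direct data-driven model-reference control\\ with high-confidence Lyapunov certificates and no noise bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a model-reference design for unknown linear systems whose state is measured with additive noise. It consists of one linear matrix inequality and uses no noise bound or noise covariance. If the experiment contains a Gaussian dither independent of the noise, then, whatever the noise sequence, with probability at least $1-\delta$ every solution is stabilizing and meets the matching level that it reports. The same holds for repeated experiments under white Gaussian noise. For a controllable plant dithered under stabilizing linear feedback, and noise of bounded average power, $N$ recorded transitions bring the reported level within $O(N^{-1/2})$ of that of any fixed stabilizing gains. For i.i.d.\ nondegenerate Gaussian transitions, the amount of data needed as $\delta\to0$ is optimal, leading constant included, among all designs that derive such a quadratic certificate from the same data under the same hypotheses.
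\end{abstract}

\section{Introduction}

Control specifications are often summarized by a reference model that the closed loop should imitate. When the plant is unknown, direct methods tune the controller from experiments without first fitting a model. The user then needs to know, before closing the loop, whether the result is stable and how well it matches.

Building on \cite{DT}, Breschi, De Persis, Formentin and Tesi \cite{B} cast state-feedback model matching as a semi-definite program. Their main result, \cite[Theorem 4]{B}, guarantees stability from noisy state measurements under a signal-to-noise ratio (SNR) condition. The condition can be checked if the noise level is known, and it is enforced by averaging repeated experiments with zero-mean noise. The theorem assumes that the program is feasible and does not bound the matching error.

Later work has followed two routes. The first postulates a noise bound and designs for all consistent plants \cite{vW}. It gives necessary and sufficient conditions for approximate matching under process noise \cite{WBW}, and for quadratic stabilization under measurement errors and an SNR assumption \cite{Bis}. The second postulates a noise distribution. Bias correction and instrumental variables give asymptotic guarantees in \cite{Mej}, where the finite-sample case is left open. Finite-sample uncertainty sets with unknown covariances are obtained in \cite{Mod}, for white Gaussian noise and a known bounded set containing the plant. In identification, on the other hand, random inputs are known to give confidence regions \cite{CW} and estimation rates \cite{SBR} under nearly arbitrary noise; see \cite{SC} for exact regions for state-space models.

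In this work, we remove the SNR condition from \cite[Theorem 4]{B} without introducing a noise bound. In exchange, we accept a user-chosen risk $\delta$ and ask for either a Gaussian dither independent of the noise, which is then arbitrary, or white Gaussian noise of unknown covariance. One linear matrix inequality (LMI) certifies both stability and matching (Theorem~\ref{th:sound}). For controllable plants under stabilizing linear feedback, a single sufficiently long dithered experiment makes it feasible at any finite noise power (Theorem~\ref{th:rate}). For i.i.d.\ nondegenerate Gaussian transitions, no design with the same guarantee can use asymptotically fewer of them as $\delta\to0$ (Theorem~\ref{th:sharp}).

The underlying test is classical: it is the Anderson--Rubin test \cite{AR} in Roy's largest-root form \cite{Roy}. Passing from a quadratic constraint to an LMI follows \cite{vW}, and the change of measure is inspired by bandit problems with several correct answers \cite{DK}. Our contribution is the resulting design and its analysis, above all the fact that its convexity costs nothing to first order in the amount of data.

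Section~\ref{s:set} states the problem and Section~\ref{s:unc} describes what the data reveal about the plant. Section~\ref{s:des} contains the design and Section~\ref{s:opt} its optimality. Examples and conclusions follow in Sections~\ref{s:ex} and~\ref{s:con}.

\section{Setting and problem formulation}\label{s:set}

We write $M'$ for the transpose, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\sigma_{\min}(M)=\min_{|b|=1}|b'M|$. As in \cite{B}, the plant, the reference model and the controller are
\begin{align}
x^{\rm o}(t+1)&=Ax^{\rm o}(t)+Bu(t),\quad x(t)=x^{\rm o}(t)+v(t),\nonumber\\
x_d(t+1)&=A_Mx_d(t)+B_Mr(t),\label{eq:sys}\\
u(t)&=K_xx(t)+K_rr(t),\nonumber
\end{align}
with $x^{\rm o},x_d,r\in\mathbb R^n$, $u\in\mathbb R^m$ and $A_M$ Schur stable. The matrix $\Theta=[B\ A]$ and the noise $v$ are unknown. Perfect matching means $A+BK_x=A_M$ and $BK_r=B_M$. Noisy data call for a quantitative version.

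\begin{definition}[Certificate]
For $\eta>0$, a triple $\pi=(K_x,K_r,P)$ with $P\succ0$ is an \emph{$\eta$-certificate} for $\Theta$ if
\begin{equation}\label{eq:cert}
\mathcal S\diag(P,I)\mathcal S'\prec\diag(P,\eta^2I),
\end{equation}
where
\[
\mathcal S=\begin{bmatrix}A+BK_x&BK_r\\A+BK_x-A_M&BK_r-B_M\end{bmatrix}.
\]
\end{definition}

The diagonal blocks of \eqref{eq:cert} imply the Lyapunov inequality for $A+BK_x$ and the bound $\|BK_r-B_M\|<\eta$. More precisely, define the residual
\[
\varepsilon(t)=x^{\rm o}(t+1)-A_Mx^{\rm o}(t)-B_Mr(t).
\]
By the bounded real lemma \cite{GA}, given gains satisfy \eqref{eq:cert} for some $P$ if and only if they are stabilizing and the $H_\infty$ norm from $r$ to $\varepsilon$ is less than $\eta$. Since $x^{\rm o}-x_d$ is the response of $(\mathsf zI-A_M)^{-1}$ to $\varepsilon$, the closed-loop and reference transfer matrices then differ by at most $\eta\|(\mathsf zI-A_M)^{-1}\|_\infty$ in $H_\infty$ norm.

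The data are $N$ transitions $(u_i,x_i,x_i^+)=(u(t_i),x(t_i),x(t_i+1))$, taken from one or several experiments. Each comes with a known \emph{instrument} $z_i\in\mathbb R^p$. Let $U_0,X_0,X_1,Z$ have columns $u_i,x_i,x_i^+,z_i$, and set
\[
D=\begin{bmatrix}U_0\\X_0\end{bmatrix},\qquad W=X_1-\Theta D.
\]
The columns of $D$ are denoted by $\zeta_i$. Those of $W$ are $w_i=v(t_i+1)-Av(t_i)$.

\begin{assumption}\label{as:1}
We have $N\ge n+p$, the matrices $Z$ and $W$ are independent, and either
\begin{enumerate}
\item[(a)] the entries of $Z$ are i.i.d.\ $\mathcal N(0,1)$; or
\item[(b)] $Z$ has rank $p$ and the $w_i$ are i.i.d.\ $\mathcal N(0,\Sigma_w)$ for some unknown $\Sigma_w\succeq0$.\hfill$\square$
\end{enumerate}
\end{assumption}

The matrix $D$ may depend on $Z$ and $W$ in any way. Two protocols meet the assumption.

\subsubsection{One dithered experiment}
Add $\mu e(t)$ to any feedback, where $\mu>0$ and the $e(t)$ are i.i.d.\ $\mathcal N(0,I_m)$, independent of the whole sequence $v$. Choose $\ell\ge2$, and let $t_i=i\ell-1$ and
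\begin{equation}\label{eq:z}
z_i=\big(e(t_i),e(t_i-1),\dots,e(t_i-\ell+1)\big),\quad p=m\ell.
\end{equation}
Then (a) holds, even for biased, correlated or unbounded noise.

\subsubsection{Repeated experiments}
In the protocol of \cite{B}, with white Gaussian $v$, record the transitions that start at even times. Let $z_i$ be the unit vector encoding that time. Distinct transitions share no noise sample, so (b) holds.

A \emph{design} is a possibly randomized rule that reads $(Z,D,X_1)$ and either returns a triple $\pi$ or abstains. It is \emph{$\delta$-sound} if, for every $\Theta$ and every law of the data satisfying Assumption~\ref{as:1}, the probability of returning a triple that is not an $\eta$-certificate for $\Theta$ is at most $\delta$. Throughout, $0<\delta\le1/4$.

\begin{problem}[Certified matching]
Find a $\delta$-sound design that returns a triple from as few transitions as possible.\hfill$\square$
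\end{problem}

\section{Data-based description of the uncertainty}\label{s:unc}

Let $\Pi=Z'(ZZ')^{-1}Z$. For repeated experiments, right multiplication by $\Pi$ is the averaging of \cite{B}. Instead of bounding the energy of the noise, we bound the \emph{fraction} of it that survives this projection.

Let $G_1\in\mathbb R^{n\times p}$ and $G_2\in\mathbb R^{n\times(N-p)}$ be independent with i.i.d.\ $\mathcal N(0,1)$ entries, and put
\begin{equation}\label{eq:roy}
\lambda=\max_{\xi\ne0}\frac{|\xi'G_1|^2}{|\xi'G_1|^2+|\xi'G_2|^2}.
\end{equation}
Let $c\in(0,1)$ be the smallest number with $\Pr(\lambda>c)\le\delta$, and let $\kappa=\sqrt{c/(1-c)}$. Both depend only on $n,p,N,\delta$. The next two statements are standard, and we prove them for completeness.

\begin{proposition}\label{pr:piv}
Under Assumption~\ref{as:1}, with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
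W\Pi W'\preceq c\,WW'.
\end{equation}
\end{proposition}

\begin{proof}
For subspaces $\mathcal W,\mathcal Z\subset\mathbb R^N$ of dimensions $n$ and $p$, consider the largest squared length of the projection onto $\mathcal Z$ of a unit vector of $\mathcal W$. It is unchanged by a common rotation. Hence it has the same law whenever the subspaces are independent and one is uniformly distributed, and \eqref{eq:roy} is such a case. Take for $\mathcal Z$ the row space of $Z$. In case (a), condition on $W$ and take any $\mathcal W$ containing its rows. In case (b), $W$ is distributed as $\Sigma_w^{1/2}[G_1\ G_2]$, whose rows lie in a uniformly distributed $\mathcal W$.
\end{proof}

We use the following fact \cite[Theorem II.13]{DS}. If $G\in\mathbb R^{a\times b}$ has i.i.d.\ $\mathcal N(0,1)$ entries and $t_\delta=\sqrt{2\log(2/\delta)}$, each of
\begin{equation}\label{eq:DS}
\|G\|\le\sqrt b+\sqrt a+t_\delta,\quad\sigma_{\min}(G)\ge\sqrt b-\sqrt a-t_\delta
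\end{equation}
fails with probability at most $\delta/2$.

\begin{lemma}\label{le:c}
(i) Whenever the denominator is positive,
\[
\kappa\le\frac{\sqrt n+\sqrt p+t_\delta}{\sqrt{N-p}-\sqrt n-t_\delta}.
\]
(ii) If $n,p$ are fixed, $N\to\infty$ and $N^{-1}\log(1/\delta)\to E<\infty$, then $\limsup c\le1-e^{-2E}$.
\end{lemma}

\begin{proof}
(i) Apply \eqref{eq:DS} to $\lambda/(1-\lambda)\le\|G_1\|^2/\sigma_{\min}(G_2)^2$.

(ii) The ratio $L=\det(G_2G_2')/\det(G_1G_1'+G_2G_2')$ is at most $1-\lambda$. It is distributed as a product of independent ${\rm Beta}(\frac{N-p-j+1}2,\frac p2)$ variables, $j=1,\dots,n$ \cite[Section 8.4]{And}. With $s=(N-p-n)/2$,
\[
\E L^{-s}=\prod_{j=1}^n\frac{\Gamma(\frac{n-j+1}2)\,\Gamma(\frac{N-j+1}2)}{\Gamma(\frac{n+p-j+1}2)\,\Gamma(\frac{N-p-j+1}2)}=O(N^{np/2}).
\]
Markov's inequality gives $\Pr(\lambda>\gamma)\le(1-\gamma)^sO(N^{np/2})$. This is eventually below $\delta$ if $1-e^{-2E}<\gamma<1$.
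\end{proof}

\section{Certified data-driven model matching}\label{s:des}

With the change of variable $Y=K_xP$, define
\[
S=\begin{bmatrix}X_1\\X_1\\-U_0\\-X_0\end{bmatrix}\!,\quad
F_x=\begin{bmatrix}0\\-A_MP\\Y\\P\end{bmatrix}\!,\quad
F_r=\begin{bmatrix}0\\-B_M\\K_r\\0\end{bmatrix}\!,
\]
and $\Psi=S(\Pi-cI)S'$. The proposed design is to solve
\begin{equation}\label{eq:lmi}
\begin{bmatrix}\diag(P,\eta^2I_n,0_{m+n})+\tau\Psi&F_x&F_r\\F_x'&P&0\\F_r'&0&I_n\end{bmatrix}\succ0
\end{equation}
for $P,Y,K_r$ and $\tau\ge0$. This LMI has size $5n+m$, regardless of $N$. It is also affine in $\eta^2$, which can thus be minimized.

By a Schur complement, \eqref{eq:lmi} says that $P\succ0$ and $Q(\pi)+\tau\Psi\succ0$, where
\[
Q(\pi)=\diag(P,\eta^2I,0)-F_xP^{-1}F_x'-F_rF_r'.
\]
Partition $y\in\mathbb R^{3n+m}$ as $y=(\xi_1,\xi_2,\theta)$ with $\theta=(\theta_u,\theta_x)$, and always write $\xi=\xi_1+\xi_2$. The form $q_\pi(y)=y'Q(\pi)y$ is
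\begin{align*}
q_\pi(y)={}&\xi_1'P\xi_1+\eta^2|\xi_2|^2-|K_r'\theta_u-B_M'\xi_2|^2\\
&-|P^{1/2}(K_x'\theta_u+\theta_x-A_M'\xi_2)|^2.
\end{align*}
Testing \eqref{eq:cert} with $(\xi_1,\xi_2)$ shows that, for any plant $\tilde\Theta$,
\begin{equation}\label{eq:fact}
\begin{gathered}
\pi\text{ is an $\eta$-certificate for }\tilde\Theta\iff\\
q_\pi(y)>0\text{ for all }y\ne0\text{ with }\theta=\tilde\Theta'\xi.
\end{gathered}
\end{equation}
Moreover,
\begin{equation}\label{eq:psi}
y'\Psi y=|(\xi'X_1-\theta'D)\Pi|^2-c\,|\xi'X_1-\theta'D|^2.
\end{equation}
These two identities give the counterpart of \cite[Theorem 4]{B}.

\begin{theorem}\label{th:sound}
Let Assumption~\ref{as:1} hold. On the event \eqref{eq:event}, hence with probability at least $1-\delta$, the following is true. For every $\eta>0$ and every solution of \eqref{eq:lmi}, the triple $(YP^{-1},K_r,P)$ is an $\eta$-certificate for $\Theta$. In particular, $K_x=YP^{-1}$ is stabilizing.
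\end{theorem}

\begin{proof}
If $y\ne0$ and $\theta=\Theta'\xi$, then \eqref{eq:psi} and \eqref{eq:event} give $y'\Psi y=\xi'W(\Pi-cI)W'\xi\le0$. Thus $q_\pi(y)>-\tau y'\Psi y\ge0$, and \eqref{eq:fact} applies.
\end{proof}

\begin{remark}[Choice of the reference model]
The event \eqref{eq:event} does not involve $(A_M,B_M)$, so the reference model can be revised after seeing the data at no extra risk.\hfill$\blacksquare$
\end{remark}

\subsection{Feasibility and matching accuracy}

It remains to see when \eqref{eq:lmi} has a solution. We start from a theorem of alternatives, based on the rank-one decomposition of \cite{SZ}.

\begin{lemma}\label{le:alt}
Let $\Psi$ be any symmetric matrix, and let $\mathcal K$ be a nonempty set of triples that is convex in $(P,Y,K_r)$. Suppose that $Q(\pi)+\tau\Psi\succ0$ for no $\pi\in\mathcal K$, $\tau\ge0$. Then there are nonzero $y_1,\dots,y_J$, $J\ge1$, with $y_j'\Psi y_j\le0$ for all $j$ and $\sum_jq_\pi(y_j)\le0$ for all $\pi\in\mathcal K$.
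\end{lemma}

\begin{proof}
The map $(F,P)\mapsto FP^{-1}F'$ is matrix convex, so $Q$ is matrix concave in $(P,Y,K_r)$. The symmetric matrices that are $\preceq Q(\pi)+\tau\Psi$ for some $\pi\in\mathcal K$, $\tau\ge0$ therefore form a convex set, disjoint from the open positive definite cone. Separation yields a nonzero $\Lambda\succeq0$ with ${\rm tr}\,\Lambda(Q(\pi)+\tau\Psi)\le0$ for all $\pi,\tau$. Hence ${\rm tr}\,\Lambda\Psi\le0$ and ${\rm tr}\,\Lambda Q(\pi)\le0$.

Write $\Lambda=LL'$ with $L$ of full column rank. Every symmetric matrix is orthogonally similar to one with constant diagonal, so $L$ can be chosen such that $L'\Psi L$ has constant diagonal. Its columns are the required $y_j$.
\end{proof}

Given stabilizing gains $(K_x,K_r)$, consider the noiseless loop with an auxiliary input $d$:
\begin{equation}\label{eq:aux}
\begin{gathered}
x^+=\Theta\zeta+d,\qquad\zeta=(K_xx+K_rr,\ x),\\
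\varepsilon=x^+-A_Mx-B_Mr.
\end{gathered}
\end{equation}
Let $g_{\varepsilon r}$ be the $H_\infty$ norm from $r$ to $\varepsilon$, and define $g_{\varepsilon d},g_{\zeta r},g_{\zeta d}$ likewise. Thus $g_{\varepsilon r}$ is the true matching level of these gains.

\begin{proposition}\label{pr:feas}
Suppose that \eqref{eq:event} holds, that
\[
b_0=\sigma_{\min}(D\Pi)-\kappa\|D(I-\Pi)\|>0,
\]
and that $\rho\ge2\kappa\|W\|/b_0$. For any stabilizing gains with $\rho g_{\zeta d}<1$, the LMI \eqref{eq:lmi} is feasible whenever
\begin{equation}\label{eq:oracle}
\eta>g_{\varepsilon r}+\frac{\rho\,g_{\varepsilon d}\,g_{\zeta r}}{1-\rho\,g_{\zeta d}}.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:oracle}, the nonnegative matrix
\[
M=\begin{bmatrix}g_{\varepsilon r}/\eta&g_{\varepsilon d}/\eta\\\rho g_{\zeta r}&\rho g_{\zeta d}\end{bmatrix}
\]
has spectral radius less than one. Hence $\|\diag(1,s)M\diag(1,1/s)\|<1$ for some $s>0$: choose $s$ to make this matrix symmetric, or $s$ large if $M_{21}=0$. The $H_\infty$ norm of \eqref{eq:aux} from $(r,sd)$ to $(\varepsilon/\eta,s\rho\zeta)$ is then less than one. The bounded real lemma gives $P\succ0$ such that
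\begin{multline*}
(x^+)'P^{-1}x^++|\varepsilon|^2/\eta^2+s^2\rho^2|\zeta|^2\\<x'P^{-1}x+|r|^2+s^2|d|^2
\end{multline*}
for all $(x,r,d)\ne0$. For $d=\Delta\zeta$ with $\|\Delta\|\le\rho$, the terms in $s$ can be dropped. What remains is the transposed form of \eqref{eq:cert}. So $\pi=(K_x,K_r,P)$ is an $\eta$-certificate for every such $\Theta+\Delta$.

Now let $y\ne0$ satisfy $y'\Psi y\le0$. Put $b=\theta-\Theta'\xi$ and $R=\xi'W-b'D$. By \eqref{eq:psi}, $|R\Pi|\le\kappa|R(I-\Pi)|$. By \eqref{eq:event}, the same holds for $\xi'W$ in place of $R$. Therefore
\[
|b'D\Pi|\le|R\Pi|+|\xi'W\Pi|\le\kappa|b'D(I-\Pi)|+2\kappa\|W\||\xi|,
\]
which gives $|b|\le\rho|\xi|$. With $\Delta=\xi b'/|\xi|^2$, or $\Delta=0$ if $\xi=0$, we have $\|\Delta\|\le\rho$ and $\theta=(\Theta+\Delta)'\xi$. Thus $q_\pi(y)>0$ by \eqref{eq:fact}. Lemma~\ref{le:alt} with $\mathcal K=\{\pi\}$ provides the multiplier $\tau$.
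\end{proof}

\subsection{A single experiment with arbitrary noise}

Apply $u=K_0x+\mu e$, where $A_0=A+BK_0$ is Schur stable, and use the instruments \eqref{eq:z}. Such a $K_0$ is zero for a stable plant; for an unstable one, \cite{B} also assumes that a stabilizing controller is available. Suppose that
\[
\mathcal C=[B\ \ A_0B\ \cdots\ A_0^{\ell-2}B]
\]
has rank $n$. This holds with $\ell=n+1$ for any controllable plant, and with $\ell=2$ if $B$ has rank $n$. By superposition,
\[
\zeta_i=\sum_{j=0}^{i-1}H_jz_{i-j}+\zeta_i^v,\qquad H_0=\mu\begin{bmatrix}I&K_0\mathcal C\\0&\mathcal C\end{bmatrix},
\]
where $\zeta_i^v$ is the response to $x^{\rm o}(0)$ and $v$ alone. Define
\begin{gather*}
h=\sigma_{\min}(H_0)>0,\qquad\bar h=\textstyle\sum_{j\ge1}\|H_j\|<\infty,\\
\sigma=\|W\|/\sqrt N,\qquad\nu=\|[\zeta_1^v\ \cdots\ \zeta_N^v]\|/\sqrt N,
\end{gather*}
and $k=p+\log(1/\delta)$. The design does not use $h,\bar h,\sigma,\nu$.

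\begin{theorem}\label{th:rate}
There is a universal constant $C$ with the following property. In the above experiment, fix any $x^{\rm o}(0)$ and any sequence $v$, and suppose that
\begin{equation}\label{eq:N}
N\ge Ck\left(1+(\nu+\bar h)^2/h^2\right).
\end{equation}
Set $\rho=C(\sigma/h)\sqrt{k/N}$. With probability at least $1-3\delta$, \eqref{eq:event} holds and \eqref{eq:lmi} is feasible for every $\eta$ that satisfies \eqref{eq:oracle} for some stabilizing gains with $\rho g_{\zeta d}<1$.
\end{theorem}

\begin{proof}
Below, $C_1,C_2$ are universal and $C$ is large enough. Note that $p\ge n+m$, since $h>0$. Lemma~\ref{le:c}(i) gives $\kappa\le C_1\sqrt{k/N}$. By \eqref{eq:DS}, with probability at least $1-\delta$ all singular values of $Z$ lie in $[\sqrt N/2,2\sqrt N]$. In that case $\Phi=D-H_0Z$ satisfies $\|\Phi\|\le\varphi\sqrt N$, where $\varphi=\nu+2\bar h$.

The $i$-th column of $\Phi$ depends only on $z_1,\dots,z_{i-1}$. For unit vectors $a,b$ and real $s$, successive conditioning thus gives
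\[
\E\exp\big(s\,a'\Phi Z'b-s^2|a'\Phi|^2/2\big)=1.
\]
By Markov's inequality, optimized over $s$,
\[
\Pr\big(a'\Phi Z'b>\varphi\sqrt{2N\omega},\ \|\Phi\|\le\varphi\sqrt N\big)\le e^{-\omega}.
\]
Let $a,b$ range over $1/4$-nets of their unit spheres, with at most $9^p$ points each. Then $\|\Phi Z'\|\le2\max a'\Phi Z'b$ \cite[Chapter 4]{V}. Take $\omega=2p\log9+\log(1/\delta)$. Outside a further event of probability $\delta$,
\[
\|\Phi\Pi\|\le\|\Phi Z'\|/\sigma_{\min}(Z)\le C_2\varphi\sqrt k.
\]
Since $D\Pi=H_0Z+\Phi\Pi$ and $D(I-\Pi)=\Phi(I-\Pi)$, \eqref{eq:N} yields
\[
b_0\ge h\sqrt N/2-(C_1+C_2)\varphi\sqrt k\ge h\sqrt N/4.
\]
Hence $2\kappa\|W\|/b_0\le8C_1(\sigma/h)\sqrt{k/N}\le\rho$. Propositions~\ref{pr:piv} and~\ref{pr:feas} complete the proof.
\end{proof}

If $v$ has bounded average power, however large, then $\sigma$ and $\nu$ stay bounded and $\rho=O(N^{-1/2})$. The certified level thus comes within $O(N^{-1/2})$ of the true level of any fixed stabilizing gains, whether or not perfect matching is possible. If it is, the matching gains have $g_{\varepsilon r}=0$ and $g_{\varepsilon d}=1$, and every $\eta>2\rho g_{\zeta r}$ is certified once $\rho g_{\zeta d}\le1/2$.

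\section{Optimality of the matching strategy}\label{s:opt}

The LMI protects against a whole set of plants with one Lyapunov matrix and one multiplier. One may suspect that another design, possibly nonconvex, could manage with fewer data. We rule this out in the following setting.

\begin{assumption}\label{as:2}
The vectors $(z_i,\zeta_i,x_i^+)$ are i.i.d.\ with a zero-mean Gaussian law $\mathbb P$. Moreover, $z_i\sim\mathcal N(0,I_p)$ is independent of $w_i$, and $(\zeta_i,x_i^+)$ has nonsingular covariance.\hfill$\square$
\end{assumption}

This covers $N$ independent dithered experiments of length $\ell$, started from rest under any fixed linear feedback, with nondegenerate white Gaussian noise. Let $S_i$ be the $i$-th column of $S$, and set
\[
\Psi^\infty_\gamma=\E[S_iz_i']\,\E[S_iz_i']'-\gamma\,\E[S_iS_i'].
\]
For fixed $\eta$, let $\gamma^\star$ be the supremum of those $\gamma\in[0,1)$ for which \eqref{eq:lmi} is feasible with $\Psi^\infty_\gamma$ in place of $\Psi$, with $\gamma^\star=0$ if there are none. Define
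\[
I^\star=-\tfrac12\log(1-\gamma^\star)\in[0,\infty].
\]
We have $I^\star>0$ if $\Theta$ has an $\eta$-certificate and $\E[\zeta_iz_i']$ has full row rank. Indeed, $y'\Psi_0^\infty y\le0$ then forces $\theta=\Theta'\xi$. Lemma~\ref{le:alt} gives feasibility at $\gamma=0$, hence also for small $\gamma>0$.

\begin{theorem}\label{th:sharp}
Let Assumption~\ref{as:2} hold, with $\mathbb P$ and $\eta$ fixed. Let $N\to\infty$ and $N^{-1}\log(1/\delta)\to E\in(0,\infty)$.
\begin{enumerate}
\item[(i)] If $E<I^\star$, then \eqref{eq:lmi} is feasible with probability tending to one.
\item[(ii)] If $E>I^\star$, then any sequence of $\delta$-sound designs abstains with probability tending to one. This remains true if soundness is required only for i.i.d.\ Gaussian data.
\end{enumerate}
\end{theorem}

In other words, $(1+o(1))\log(1/\delta)/I^\star$ transitions are necessary for any sound design, and sufficient for \eqref{eq:lmi}.

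\begin{proof}
(i) Choose $\gamma>1-e^{-2E}$ and $\pi,\tau$ with $Q(\pi)+\tau\Psi^\infty_\gamma\succ0$. By the law of large numbers, $N^{-1}S(\Pi-\gamma I)S'\to\Psi^\infty_\gamma$. By Lemma~\ref{le:c}(ii), eventually $c\le\gamma$, so that $\Psi\succeq S(\Pi-\gamma I)S'$. Thus $\pi$ and $\tau/N$ solve \eqref{eq:lmi} with probability tending to one.

(ii) We construct finitely many plants that are hard to tell from the true one and have no common certificate. We drop the index $i$ and write $I(\cdot\,;\cdot)$ for mutual information under $\mathbb P$.

\emph{Step 1: a finite list of tests.} If $(\xi,\theta)\ne0$, the scalar $s_y=\xi'x^+-\theta'\zeta$ has positive variance, and
\begin{gather*}
y'\Psi^\infty_\gamma y=|\E[s_yz]|^2-\gamma\,\E s_y^2,\\
I(z;s_y)=-\tfrac12\log\big(1-|\E[s_yz]|^2/\E s_y^2\big).
\end{gather*}
Fix $\gamma$ with $\gamma^\star<\gamma<1-e^{-2E}$. Apply Lemma~\ref{le:alt} to $\Psi^\infty_\gamma$ and the set of all triples. This gives a finite list $\mathcal Y$ of nonzero vectors such that
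\begin{equation}\label{eq:cover}
\text{every $\pi$ has $q_\pi(y)\le0$ for some $y\in\mathcal Y$,}
\end{equation}
and each $y\in\mathcal Y$ has either $(\xi,\theta)=0$ or $I(z;s_y)<E$.

We may assume that no $y\in\mathcal Y$ has $\xi=0$ and $\theta\ne0$. To see this, let $y_0$ have $\xi_1=\theta_x\ne0$, $\xi_2=0$ and $\theta_u=0$. Then $q_\pi(y_0)=0$ for all $\pi$, so
\[
q_\pi(y+\epsilon y_0)+q_\pi(y-\epsilon y_0)=2q_\pi(y).
\]
Replacing such a $y$ by the pair $y\pm\epsilon y_0$ preserves \eqref{eq:cover} and makes $\xi$ nonzero. For small $\epsilon>0$, it also preserves $I(z;s_y)<E$.

\emph{Step 2: a plant for each test.} Fix $y\in\mathcal Y$ with $\xi\ne0$, and write $s=s_y$ and $b=\theta-\Theta'\xi$. For any $a$ with $\xi'a=1$, put
\[
\tilde\Theta=\Theta+ab',\qquad\tilde w=x^+-\tilde\Theta\zeta=w-ab'\zeta.
\]
Then $\tilde\Theta'\xi=\theta$ and $\xi'\tilde w=s$. Let the rows of $T_a$ be an orthonormal basis of $a^\perp$, so that $T_a\tilde w=T_aw$. Together with $\xi'$ these rows form a basis. Hence
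\[
I(z;\tilde w)=I(z;s,T_aw).
\]
We claim that $a$ can be chosen to make this less than $E$. Let $g=\E[ws]$. If $T_ag=0$, then $T_aw$ is uncorrelated with $(z,s)$, hence independent of it, and $I(z;\tilde w)=I(z;s)<E$. This is achieved by any $a$ if $g=0$, and by $a=g/(\xi'g)$ if $\xi'g\ne0$.

Otherwise take $a=\xi/|\xi|^2+tg$ with $t\to\infty$, and choose the bases so that $T_a\to T_g$. The vectors $(z,s)$ and $T_gw$ are independent and have nonsingular covariances. Gaussian mutual information is continuous at nonsingular covariances, so $I(z;\tilde w)\to I(z;s)$. The claim follows for large $t$.

\emph{Step 3: change of measure.} Define a Gaussian law $\mathbb Q$ as follows. Draw $z$ and $\tilde w$ independently, each from its $\mathbb P$-marginal. Draw $\zeta$ from its conditional $\mathbb P$-law given $(z,\tilde w)$, and set $x^+=\tilde\Theta\zeta+\tilde w$. This is a transition of the plant $\tilde\Theta$, with zero noise on $x$ and noise $\tilde w$ on $x^+$. Its i.i.d.\ copies satisfy Assumption~\ref{as:1}.

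The ratio $d\mathbb P/d\mathbb Q$ is the joint density of $(z,\tilde w)$ divided by the product of its marginals. Its logarithm has $\mathbb P$-mean $I(z;\tilde w)$. Let $L_N$ be the sum of these logarithms over the data, and fix $E_1$ with $I(z;\tilde w)<E_1<E$.

Let $\mathcal E_y$ be the event that the design returns a triple with $q_\pi(y)\le0$. By \eqref{eq:fact}, such a triple is not a certificate for $\tilde\Theta$, so $\mathbb Q^N(\mathcal E_y)\le\delta$. By the law of large numbers,
\[
\mathbb P^N(\mathcal E_y)\le\mathbb P^N(L_N>NE_1)+e^{NE_1}\delta\to0.
\]
If instead $(\xi,\theta)=0$, then \eqref{eq:fact} applies to $\Theta$ itself, and $\mathbb P^N(\mathcal E_y)\le\delta\to0$. By \eqref{eq:cover}, the finitely many events $\mathcal E_y$ cover the event that a triple is returned.
\end{proof}

\begin{remark}[When to stop]
The user need not know $I^\star$. One can test \eqref{eq:lmi} at each $N\ge n+p$ with risk $\delta/(N(N+1))$ and stop at the first success. The total risk is at most $\delta$. If $0<I^\star<\infty$, part (i) shows that this rule stops within $(1+o(1))\log(1/\delta)/I^\star$ transitions, with probability tending to one.\hfill$\blacksquare$
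\end{remark}

\subsection{Comparison with arbitrary experiments}

Theorem~\ref{th:sharp} concerns designs that see the recorded transitions and rely on Assumption~\ref{as:1} alone. It does not cover those that use the skipped samples, choose other inputs or know the noise law. For these we prove a weaker statement: on one family of plants, and unless the noise is very small, they gain at most a constant factor.

\begin{proposition}\label{pr:low}
Let $m=n$, $A=A_M=0$, $B_M=I$, $x^{\rm o}(0)=0$ and $\eta\le1/16$. Let $v(t)$ be i.i.d.\ $\mathcal N(0,\sigma_v^2I)$, with $\sigma_v>0$ known. Consider a procedure that chooses $T$ inputs adaptively and sees all measurements. Suppose that, for every $B$ with $\|B-I\|\le1/2$, it satisfies $\E\sum_tu(t)u(t)'\preceq\mu^2TI$ and returns an $\eta$-certificate with probability at least $1-\delta$. Then
\[
T\ge\frac{\sigma_v^2\,(n+\log(1/\delta))}{1024\,\mu^2\eta^2}.
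\]
If $\sigma_v\ge\mu\eta$, one dithered experiment followed by \eqref{eq:lmi} attains this bound up to a universal factor.
\end{proposition}

\begin{proof}
By comparing volumes, the unit ball contains $J\ge2^n$ points $a_j$ at mutual distance at least $1/2$. Fix a unit vector $b$ and let $B_j=I+8\eta a_jb'$. A certificate for $B_j$ has $K_r$ in $\mathcal G_j=\{K:\|B_jK-I\|<\eta\}$. These sets are disjoint, since $K\in\mathcal G_j$ implies $\sigma_{\min}(K)\ge1/2$ and hence $\|(B_j-B_l)K\|\ge2\eta$ for $l\ne j$.

Some $\mathcal G_l$, $l\ne1$, therefore has probability at most $2^{1-n}\delta$ under $B_1$, and at least $3/4$ under $B_l$. By data processing, the Kullback--Leibler divergence of the law under $B_l$ from that under $B_1$ is at least
\[
\tfrac34\log(2^{n-1}/\delta)-\log2\ge\tfrac18(n+\log(1/\delta)).
\]
By the chain rule it equals $\E\sum_t|(B_l-B_1)u(t)|^2/(2\sigma_v^2)$, with the expectation under $B_l$. This is at most $128\eta^2\mu^2T/\sigma_v^2$, which proves the bound.

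For the last claim, use Theorem~\ref{th:rate} with $K_0=0$, $\ell=2$, $T=2N$ and risk $\delta/4$. Here $h\ge\mu/2$ and $\bar h=0$. By \eqref{eq:DS}, $\sigma,\nu\le2\sigma_v$ with probability at least $1-\delta/4$ once $N\ge Ck$. The matching gains $(0,B^{-1})$ have $g_{\zeta d}=1$ and $g_{\zeta r}\le\sqrt5$, so $\rho\le\eta/5$ suffices. Both this and \eqref{eq:N} hold when $N$ is a large universal multiple of $k\sigma_v^2/(\mu\eta)^2$.
\end{proof}

\section{Analytical examples}\label{s:ex}

\subsection{Noise that does not average out}

Take the stable third-order example of \cite{B}, where $B$ is invertible and perfect matching is possible. Let the sensors pick up a bounded interference that repeats in every open-loop experiment. Denote by $\bar V$ and $\bar X^{\rm o}$ the averaged noise and true state matrices. The SNR condition of \cite[Theorem 4]{B} implies $\|\bar V\|\le\|\bar X^{\rm o}+\bar V\|/\sqrt2$, and so $\|\bar V\|\le(1+\sqrt2)\|\bar X^{\rm o}\|$. A stronger interference violates it for any number of repetitions.

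In contrast, Theorems~\ref{th:sound} and~\ref{th:rate} apply with $K_0=0$ and $\ell=2$. One dithered run and an $18\times18$ LMI certify stability and a matching level $O(N^{-1/2})$, without knowledge of the amplitude or shape of the interference.

\subsection{A threshold in closed form}

Let $n=m=1$, $A=A_M=0$, $B=B_M=\mu=1$, $K_0=0$ and $\ell=2$, with white Gaussian noise of variance $\sigma_v^2$. Take $\eta>1$, so that stability is the binding requirement. With $\beta=\sigma_v^2\gamma/(1-\gamma)$, the condition $y'\Psi^\infty_\gamma y\le0$ reads
\[
(\xi-\theta_u)^2+\theta_x^2\le\beta(\xi^2+\theta_x^2).
\]
If $\beta\ge1/2$, it admits the two plants $(A,B)=(\pm1,1)$, which no single gain stabilizes. If $\beta<1/2$, it implies $\theta_x^2\le\frac\beta{1-\beta}\xi^2$, and $\theta=0$ when $\xi=0$. With zero gains and small $P$, the form
\[
q_\pi(y)=P(\xi_1^2-\theta_x^2)+(\eta^2-1)\xi_2^2
\]
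is then positive for all such $y\ne0$, and Lemma~\ref{le:alt} gives feasibility. Hence
\[
I^\star=\tfrac12\log\big(1+1/(2\sigma_v^2)\big).
\]
At $0$~dB, that is $\sigma_v=1$, the threshold in Theorem~\ref{th:sharp} is about $4.93\log(1/\delta)$ transitions.

\section{Conclusions}\label{s:con}

With a Gaussian dither independent of the noise, or with white Gaussian noise, stability and model matching can be certified at a prescribed risk by one LMI, with no noise bound and no SNR condition. For i.i.d.\ nondegenerate Gaussian transitions, this LMI needs asymptotically no more data than any other sound design based on the same records.

Two questions remain open. The exact threshold is proved for quadratic certificates, and a guarantee of stability without one might require fewer data. Also, only one transition in every $\ell$ is used, and we do not know whether a convex design can attain the best constant when all samples are available.

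\begin{thebibliography}{99}
\bibitem{B} V. Breschi, C. De Persis, S. Formentin and P. Tesi. Direct data-driven model-reference control with Lyapunov stability guarantees. arXiv:2103.12663, 2021.
\bibitem{DT} C. De Persis and P. Tesi. Formulas for data-driven control: Stabilization, optimality, and robustness. \emph{IEEE Trans. Automat. Control}, 65(3), 2020.
\bibitem{vW} H. J. van Waarde, M. K. Camlibel and M. Mesbahi. From noisy data to feedback controllers: Non-conservative design via a matrix S-lemma. \emph{IEEE Trans. Automat. Control}, 67(1), 2022.
\bibitem{WBW} J. Wang, S. Baldi and H. J. van Waarde. Necessary and sufficient conditions for data-driven model reference control. arXiv:2310.11159, 2023.
\bibitem{Bis} A. Bisoffi, L. Li, C. De Persis and N. Monshizadeh. Controller synthesis for input-state data with measurement errors. arXiv:2402.04157, 2024.
\bibitem{Mej} M. Mejari, V. Breschi, S. Formentin and D. Piga. Bias correction and instrumental variables for direct data-driven model-reference control. arXiv:2411.05740, 2024.
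\bibitem{Mod} H. Modares. Data-driven LQR with uncertainty refinement and domain randomization, Part I: Certified uncertainty refinement. arXiv:2610.33790, 2026.
\bibitem{CW} M. C. Campi and E. Weyer. Non-asymptotic confidence sets for the parameters of linear transfer functions. \emph{IEEE Trans. Automat. Control}, 55(12), 2010.
\bibitem{SBR} M. Simchowitz, R. Boczar and B. Recht. Learning linear dynamical systems with semi-parametric least squares. In \emph{Conference on Learning Theory}, 2019.
\bibitem{SC} S. Szentp\'eteri and B. Cs. Cs\'aji. Non-asymptotic state-space identification of closed-loop stochastic linear systems using instrumental variables. arXiv:2301.12537, 2023.
\bibitem{AR} T. W. Anderson and H. Rubin. Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Ann. Math. Statist.}, 20(1), 1949.
\bibitem{Roy} S. N. Roy. On a heuristic method of test construction and its use in multivariate analysis. \emph{Ann. Math. Statist.}, 24(2), 1953.
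\bibitem{DK} R. Degenne and W. M. Koolen. Pure exploration with multiple correct answers. In \emph{Advances in Neural Information Processing Systems}, 2019.
\bibitem{GA} P. Gahinet and P. Apkarian. A linear matrix inequality approach to $H_\infty$ control. \emph{Int. J. Robust Nonlinear Control}, 4(4), 1994.
\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol. 1, 2001.
\bibitem{And} T. W. Anderson. \emph{An Introduction to Multivariate Statistical Analysis}. Wiley, 3rd edition, 2003.
\bibitem{SZ} J. F. Sturm and S. Zhang. On cones of nonnegative quadratic functions. \emph{Math. Oper. Res.}, 28(2), 2003.
\bibitem{V} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
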